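# A short proof of the success bounds for quartet voting from a given starting subset

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Wu, Kao, Lin and You proposed two voting algorithms, Q-VOTE and M-VOTE, for recovering a phylogeny on n taxa from its quartet topologies. In their model each topology is independently replaced, with probability 0 < p < 1/3, by a random wrong one. Their main theorem bounds the success probability of M-VOTE started from five compatible taxa.

**Results:** We give a short, self-contained proof of both of their bounds, for every n, every 0 < p < 1/3 and every rule for breaking ties. A one-line inequality between minima replaces their appendix on binomial tails. As in the original proof, the probability for M-VOTE is conditional on the compatibility of a given 5-subset. We show separately that the bound can fail if the algorithm instead takes the first compatible subset in an exhaustive scan. It does hold for a scan in random order when n is sufficiently large in terms of p.

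**Conclusion:** For a given starting subset, the published bounds follow from two short lemmas and a four-row table.

## Background

Quartet methods infer a tree for every four taxa and assemble these small trees into one phylogeny. Wu, Kao, Lin and You [1] analyzed the assembly step under independent errors. Their algorithms insert taxa one at a time, using a binary search whose steps are decided by quartet votes. Q-VOTE starts from a random quartet. M-VOTE starts from five taxa whose quartet topologies fit a single tree, which reduces the chance of a wrong start from p to about p². The resulting guarantees are Theorems 3 and 4 of [1].

Later work has pursued different guarantees. Brown and Truszkowski [2] obtained O(n log n) time and success probability 1 − o(1) in the same model. They use a balanced search tree, a random walk and a consistency theorem for maximum quartet consistency. Their result is stronger asymptotically, but does not give the bound of [1] at each n. Emamjomeh-Zadeh and Kempe [3] studied adaptive noisy queries for rooted trees. Arvanitakis et al. [4] obtained approximate recovery from O(n) sampled quartets. We know of no proof of the explicit bounds other than that in [1].

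That proof compares binomial tails for different numbers of votes, and defers the comparison to an appendix. These tails are awkward because they oscillate with parity. We use instead the error probability of a majority vote in which a coin settles ties. It is a sum of minima, and in that form it visibly cannot increase when a vote is added. The monotonicity is a classical part of the Condorcet jury theorem (see [5]), and the sum of minima is the standard formula for the Bayes error [6]. The algorithms, the analysis by successive insertions and the count of five-leaf trees are from [1].

Our proof also repairs two rounding gaps in [1], described in the last section. Together with the factor 3/4 in Lemma 1, the few small cases in Lemma 2 serve only to obtain the exponent exactly as it was published.

## Methods

We first recall the model and the algorithms, and then prove the two bounds. Logarithms are to base 2.

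### The probabilistic model

A *phylogeny* is an unrooted tree whose leaves are labeled by taxa and whose internal nodes have degree 3. Let $T_{\rm true}$ be a phylogeny on n ≥ 4 taxa. On each quartet {a, b, c, d} it induces one of the topologies [a, b|c, d], [a, c|b, d] and [a, d|b, c].

The input Q contains one topology per quartet, readable in constant time. Independently for each quartet, it is the true topology with probability 1 − p, and each of the other two with probability p/2. In the latter cases it is an *error*. A set of taxa is *compatible* if some phylogeny on it induces all of its topologies in Q.

Throughout, 0 < p < 1/3 and q = p/(1 − p) < 1/2. Put

$$
B_m=\sum_{m/2\le k\le m}\binom mk p^k(1-p)^{m-k},\qquad
\Pi_r=\prod_{j=r}^{n-1}(1-B_{j-2})^{\log j},\qquad
A=\frac1{1+q^2+\frac12q^4+\frac1{16}q^5}.
$$

### The voting algorithms

An internal node v has three *branches*, each taken with its edge to v. The node is a *separator* if no branch has more than half of the leaves. Separators exist by Jordan's classical argument [7]: from any internal node, keep stepping into a branch with more than half of the leaves. This walk never turns back and never reaches a leaf, so it stops at a separator. With precomputed leaf counts it takes linear time.

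**Table 1: The insertion procedure of [1].**

> INSERT(T, s):
>
> 1. Choose a separator v of the current tree, which is initially T.
> 2. Read the topology of {a, b, c, s} for all taxa a, b, c taken one from each branch at v. Count [a, b|c, s] as a vote for the branch of c.
> 3. Select a branch with the most votes.
> 4. If it is a single edge, attach s to that edge of T. Otherwise contract v and the other two branches into one leaf, and return to Step 1.

A contracted leaf counts as one leaf in Step 1 and stands for all of its taxa in Step 2. The separator is chosen without consulting Q. Ties in Step 3 may be broken in any way. One pass through the four steps is a *decision*.

Q-VOTE starts from the topology in Q of a random quartet. M-VOTE first looks for a compatible 5-subset and starts from its phylogeny, reverting to Q-VOTE if it finds none. Both then insert the remaining taxa in random order.

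*No quartet votes twice.* Indeed, a quartet can vote only while its last taxon is being inserted, and only at the node where the paths between its other three taxa meet. That node is examined at most once in the insertion. In particular, all the insertions together take O(n⁴) time. Testing all 5-subsets takes O(n⁵) time.

### Reconstructing $T_{\rm true}$ when 0 < p < 1/3

Consider N independent votes, each going to the correct branch with probability 1 − p and to each wrong branch with probability p/2. Call the decision *bad* if some wrong branch receives at least as many votes as the correct one. Let $W_N$ be the probability of this event.

**Lemma 1** *If N ≥ m ≥ 2, then $W_N\le B_m$. If moreover N ≥ 8 or m = 4, then $W_N\le\frac34B_m$.*

PROOF. A bad decision needs at least N/2 errors. This settles N = 2, so let N ≥ 3.

Let $M_N$ be the probability of more than N/2 errors, plus half the probability of exactly N/2. Write f(x) for the probability of an error pattern $x\in\{0,1\}^N$, and $\bar x$ for the complementary pattern. Of these two patterns, the one with more errors is the less likely, so

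$$
M_N=\tfrac12\sum_x\min\{f(x),f(\bar x)\}.
$$

Adding a vote replaces each term min{α, β} by

$$
\min\{p\alpha,(1-p)\beta\}+\min\{(1-p)\alpha,p\beta\}\le\min\{\alpha,\beta\}.
$$

Hence $M_N\le M_m\le B_m$.

Let h = ⌈N/2⌉ ≥ 2, and let P and R be the probabilities of exactly h errors and of more than h errors. With exactly h errors, the decision is bad only if at least ⌊N/2⌋ of them choose the same branch. Therefore

$$
\begin{array}{lll}
N\text{ even:}& W_N\le R+2^{1-h}P,& M_N=R+\tfrac12P;\\[2pt]
N\text{ odd:}& W_N\le R+\min\{1,(h+1)2^{1-h}\}P,\quad& M_N=R+P.
\end{array}
$$

Thus $W_N\le M_N$, which proves the first claim.

From h onward, each binomial term is at least twice the next, since q < 1/2. So R ≤ P. For N ≥ 8, the coefficient of P in the bound on $W_N$ is at most 1/8 in the first line and 3/8 in the second. Together with R ≤ P, this gives $W_N\le\frac34M_N$. For four votes, R ≤ P gives $M_4=R+\frac12P\le\frac34(R+P)=\frac34B_4$, which covers m = 4. □

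Fix an order $s_1,\dots,s_n$ of the taxa, and any random choices used to select separators. Let $T_j$ be the phylogeny that $T_{\rm true}$ induces on the first j taxa. Then $T_{j+1}$ arises by attaching $s_{j+1}$ to one edge of $T_j$.

The *correct route* is the sequence of decisions in INSERT($T_j,s_{j+1}$) when the branch containing that edge is always selected. This route does not depend on Q. Let $G_j$ be the event that none of its decisions is bad. On $G_j$, the procedure turns $T_j$ into $T_{j+1}$.

The event $G_j$ involves only quartets whose last taxon is $s_{j+1}$. Hence $G_r,\dots,G_{n-1}$ and the input topologies on $\{s_1,\dots,s_r\}$ are mutually independent.

**Lemma 2** *For 4 ≤ j < n, we have $\Pr(G_j)\ge(1-B_{j-2})^{\log j}$.*

PROOF. In each decision on the correct route, a true topology votes for the correct branch, and its two alternatives vote for the two wrong branches. With $m_1,m_2,m_3$ taxa in the branches, the number of votes is

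$$
N=m_1m_2m_3\ge m_1+m_2+m_3-2=j-2 .
$$

So Lemma 1 applies with m = j − 2. Give a decision weight 3/4 if N ≥ 8 or j = 6, and weight 1 otherwise. The decisions are independent because no quartet votes twice. Since $1-\frac34x\ge(1-x)^{3/4}$ on [0, 1], we get $\Pr(G_j)\ge(1-B_{j-2})^w$, where w is the total weight. It remains to check that w ≤ log j.

A current tree with k internal nodes has k + 2 leaves. The next tree has at most (k + 2)/2 + 1 leaves, and hence at most k/2 internal nodes. So there are at most 1 + ⌊log(j − 2)⌋ decisions.

- For j = 4, 5, 8, 9, this number is already at most log j.
- For j ≥ 10, every weight is 3/4, so w ≤ ¾(1 + log j) ≤ log j.
- For j = 6, we have w ≤ 9/4 < log 6.
- For j = 7, the first separator has branch sizes 1, 3, 3 or 2, 2, 3, so w ≤ 11/4 < log 7. □

**Theorem 3** (cf. [1, Theorem 3]) *For 0 < p < 1/3 and n ≥ 4, Q-VOTE runs in O(n⁴) time and returns $T_{\rm true}$ with probability at least $(1-p)\Pi_4$.*

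PROOF. Condition on the order of the taxa. It suffices that the first quartet is correct and that $G_4,\dots,G_{n-1}$ occur. These events are independent, so Lemma 2 gives the bound. □

### Starting from five compatible taxa

**Theorem 4** (cf. [1, Theorem 4]) *Let 0 < p < 1/3 and n ≥ 5. Let F be a 5-subset, fixed or drawn independently of Q. Given that F is compatible, M-VOTE started from F returns $T_{\rm true}$ with probability at least*

$$
A\,\Pi_5=\frac1{1+q^2+\frac12q^4+\frac1{16}q^5}\;
\prod_{j=5}^{n-1}\Bigg[1-\sum_{\frac{j-2}2\le k\le j-2}\binom{j-2}{k}p^k(1-p)^{j-2-k}\Bigg]^{\log j}.
$$

*The running time is O(n⁴) once the starting subset is known, and O(n⁵) including a search for it.*

PROOF. A five-leaf phylogeny consists of two pairs of sibling leaves and a middle leaf. Write the true phylogeny on F as (ab, e, cd). Each of the five possible middle leaves allows three pairings. Up to the symmetries of (ab, e, cd), the fifteen phylogenies are those in Table 2.

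**Table 2: The phylogenies on five taxa.**

| Representative | Number | Agrees with (ab, e, cd) after deleting | Errors |
|---|---|---|---|
| (ab, e, cd) | 1 | any taxon | 0 |
| (be, a, cd) | 4 | a, b or e | 2 |
| (bc, a, de) | 8 | c | 4 |
| (ac, e, bd) | 2 | no single taxon | 5 |

A phylogeny with k errors appears in Q with probability $(1-p)^5(q/2)^k$. Hence F is compatible with probability

$$
(1-p)^5\big[1+4(q/2)^2+8(q/2)^4+2(q/2)^5\big]=(1-p)^5/A .
$$

Fix an order of the taxa beginning with F. By Lemma 2 and independence, with probability at least $(1-p)^5\Pi_5$ the set F contains no error and $G_5,\dots,G_{n-1}$ all occur. In that case F is compatible and the output is $T_{\rm true}$. Dividing the two probabilities proves the theorem. □

### Scanning for the starting subset

The proof of the bounds is now complete. This subsection concerns the meaning of the hypothesis in [1, Theorem 4], which is that the search for a compatible 5-subset succeeds. The search order is not specified there. The proof conditions on the compatibility of a single subset, as our Theorem 4 does.

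If many subsets are tested, the rejected ones also carry information about Q. Call the search a *scan* if it goes through all 5-subsets, in an order chosen independently of Q, and stops at the first compatible one. For a scan, let σ be the probability that M-VOTE returns $T_{\rm true}$, given that the scan succeeds.

**Theorem 5** *For each 0 < p < 1/3 there is an $n_0(p)$ such that a scan in uniformly random order has $\sigma\ge A\Pi_5$ for every $T_{\rm true}$ on $n\ge n_0(p)$ taxa.*

Neither the restriction on the order nor the restriction on n can be removed.

**Theorem 6** *For all sufficiently small p > 0:*

*(a) The lexicographic scan has $\sigma<A\Pi_5$ for all sufficiently large n.*

*(b) If ties are broken uniformly at random, every scan has $\sigma<A\Pi_5$ for some $T_{\rm true}$ on six taxa.*

Both theorems are proved in Appendix A. Theorems 3 and 4 do not use them.

## Discussion and Conclusions

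The analysis of the insertions rests on two facts: an extra vote cannot increase $M_N$, and no quartet votes twice. The first replaces the comparison of binomial tails. The second gives independence, and also lowers the time bound for Q-VOTE from O(n⁴ log n) to O(n⁴).

The argument in [1] uses $B_N\le B_{j-2}$ and a limit of log j decisions per insertion. Read literally, both have exceptions. At j = 5 a decision has four votes, and $B_4-B_3=3p^2(1-p)^2>0$. At j = 6 an insertion can take three decisions, although log 6 < 3. Lemmas 1 and 2 show that the published product is nevertheless valid, because wrong votes are divided between two branches.

The effect of scanning is more serious. By Theorem 6, the bound cannot be proved for all n and all tie rules when the starting subset comes from a scan. We have not estimated $n_0(p)$. We also have not determined whether choosing among the compatible subsets with the help of Q can attain the bound for every n.

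## Appendix A

PROOF OF THEOREM 5. An error pattern with at least m/2 errors has probability at most $(p(1-p))^{m/2}$. Thus $B_m\le(4p(1-p))^{m/2}$, and $\sum_jB_{j-2}\log j$ converges. So $\Pi_5$ tends to a limit L > 0 as n → ∞. For j = 5 the proof of Lemma 2 gives the exponent 2 in place of log 5. Let L′ > L be the infinite product with this improvement.

Generate the scan from independent uniform 5-subsets $F_1,F_2,\dots$, since repetitions do not affect its result. Give each $F_i$ its own random order of the remaining taxa. Let $E_i(J)$ be the event that $F_1,\dots,F_{i-1}$ are incompatible, $F_i$ contains no error, and $G_5,\dots,G_{J-1}$ occur for the order attached to $F_i$. The events $E_i(n)$ are disjoint, and each implies a successful scan and a correct output.

Fix i and J ≥ 6. With probability 1 − o(1), the sets $F_1,\dots,F_{i-1}$ and the set of the first J taxa in the i-th order are pairwise disjoint. Their quartets are then independent. Writing $c=(1-p)^5/A$ for the probability of compatibility, we obtain

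$$
\Pr(E_i(J))\ge(1-c)^{i-1}(1-p)^5L'-o(1).
$$

By Lemma 2 and a union bound, replacing J by n loses at most $\sum_{j\ge J}B_{j-2}\log j$. Let n → ∞, then J → ∞, and sum over i. Uniformly in $T_{\rm true}$, this gives

$$
\liminf_{n\to\infty}\sigma\ge(1-p)^5L'/c=AL'>AL=\lim_{n\to\infty}A\Pi_5 .\qquad\square
$$

PROOF OF THEOREM 6. (a) The first n − 4 subsets scanned contain the same quartet. Given its topology in Q, they are compatible independently, each with probability at least $(p/2)^4$. So with probability 1 − o(1) the scan stops at one of them. The common quartet is wrong with probability p, and insertions never change it. Hence σ ≤ 1 − p + o(1). On the other hand, $B_m\le2^mp^{\lceil m/2\rceil}$ gives $A\Pi_5=1-O(p^2)$ as p → 0, uniformly in n.

(b) Take the six-leaf tree whose internal nodes form a path, and label it uniformly at random. The 5-subsets correspond to the omitted leaves, so relative to the unlabeled tree the scan order is uniform. The scan therefore selects a uniformly random compatible subset.

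Consider inputs with exactly two errors. Each has probability $u=(p/2)^2(1-p)^{13}$. By Table 2, a 5-subset containing exactly one error is incompatible. Each quartet lies in two 5-subsets, and two quartets lie together in at most one. So at most four subsets are compatible, and at most two are compatible if the erroneous quartets share only two taxa.

Fix one of the six subsets F. The correct route for the remaining taxon has one decision with four votes, followed by one with three. We count inputs for which F is compatible, each weighted by the probability that the run from F fails.

- Both errors lie in F and form a wrong phylogeny. This contributes 4.
- Both errors vote for the same branch in the first decision. This contributes 6 · 2 · ½ = 6. Of this, 2 comes from the two pairs of quartets that share only two taxa.
- Both errors vote in the second decision. This contributes 3(2 + 2 · ⅔) = 10.

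Thus the scan succeeds and the output is wrong with probability at least

$$
6u\left(\frac{4+4+10}{4}+\frac22\right)=\frac{33}{4}p^2(1-p)^{13}.
$$

Some labeling attains at least this average, and conditioning on a successful scan can only increase the probability. But for n = 6 we have $1-A\Pi_5=(1+3\log5)p^2+O(p^3)$, and 1 + 3 log 5 < 8 < 33/4. □
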